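\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newcommand{\Pn}{\mathbb{P}_n}

\begin{document}

\title{A moment identity for the profile likelihood estimator in a mixture of semiparametric models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hirose and Liu used a generalized derivative of the score to show that a consistent root of the profile score equation is asymptotically efficient.
We give a shorter proof, which does not expand the score.
It rests on one identity: the fitted score has mean zero under both the empirical and the fitted distribution.
No rate of convergence is needed for the nuisance estimator.
\end{abstract}

\noindent{\bf Keywords:} Efficiency; Efficient score; Profile likelihood; Semiparametric model; Mixture model; Delta method.

\section{Introduction}

This paper gives a short proof of the main theorem of Hirose and Liu \cite[Theorem 2.2]{HL18}.
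The theorem says that the profile likelihood estimator in a mixture of semiparametric models is asymptotically linear and efficient, even if the profile density has no second derivative.
This matters when the nuisance estimator is defined implicitly, as in joint models of survival and longitudinal data.

The proof in \cite{HL18} moves the score from the true parameter to the fitted one in two stages.
Each stage has its own ``statistical generalized derivative'', and a cross term is controlled by a cube-root rate for the nuisance estimator.
Generalized derivatives are also the method of the published version \cite{HL20} and of the application to cure models in \cite{MHSY}.

We compare two distributions instead.
The empirical distribution and the fitted distribution give the fitted score the same mean, so they give the efficient score $\tilde\ell_0$ nearly the same mean.
Thus the estimator is, to first order, a moment estimator based on the fixed function $\tilde\ell_0$.
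The delta method computes the fitted moment (Theorem \ref{thm1}), and the result follows (Theorem \ref{thm2}).
The generalized derivatives, the cross term and the cube-root rate all disappear.

We state the assumptions in the form in which the proof in \cite{HL18} uses them.
Two of them are worded more loosely there, and Appendix 2 shows that the theorem is false under the loosest reading of either.

The ingredients are classical.
Using the zero mean of a score to trade a change of score for a change of density is a device found in \cite[Section 25.8]{V98} and \cite{MV00}, and it also underlies \cite{HL18}.
Efficiency proofs from an identity at the fitted distribution appear in van der Laan \cite{L95}.
The general theorems of \cite[Theorem 25.54]{V98} and \cite{MV00} take a no-bias condition as a hypothesis, and the direct expansions in \cite{H11,H16} use second derivatives.
We invoke none of these results.

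\section{Mixture of semiparametric models and the moment identity}

Let $X_1,\ldots,X_n$ be iid observations in a subset of $\mathbb R^d$, from the model
$$p(x;\theta,\eta)=\sum_{r=1}^R\pi_r\,p_r(x;\theta_r,\eta_r).$$
Here $\theta=(\theta_1,\ldots,\theta_R)$ is finite dimensional and $\eta=(\eta_1,\ldots,\eta_R)$ ranges over a subset of a Banach space.
As in the profile likelihood of \cite{HL18}, the $\pi_r$ are held fixed; if they are profiled too, they count as part of $\eta$.
The true parameters, density, distribution and cdf are $(\theta_0,\eta_0)$, $p_0$, $P_0$ and $F_0$.
The empirical distribution and cdf are $\Pn$ and $F_n$.
We write $Pf=\int f\,dP$, and $\|\cdot\|_2$ is the norm of $L_2(P_0)$.
Probabilities are outer probabilities where necessary.

\bigskip
{\bf The efficient score function:}
The nuisance tangent space is the closed linear span in $L_2(P_0)$ of the scores of submodels with $\theta=\theta_0$.
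The efficient score $\tilde\ell_0$ is the score for $\theta$ minus its projection on this space, so it is orthogonal to this space.
The efficient information is $\tilde I_0=P_0[\tilde\ell_0\tilde\ell_0^T]$.

\bigskip
{\bf The profile density and its scores:}
Profiling assigns a nuisance value $\hat\eta_{\theta,F}$ to each $\theta$ and each cdf $F$, with $\hat\eta_{\theta_0,F_0}=\eta_0$.
Let $P_{\theta,F}$ be the distribution with density $p_{\theta,F}=p(\,\cdot\,;\theta,\hat\eta_{\theta,F})$, and put
$$\phi_{\theta,F}=\frac{\partial}{\partial\theta}\log p_{\theta,F},\qquad
\psi_0=d_F\log p_{\theta_0,F}\big|_{F=F_0},\qquad
r_{\theta,F}=\frac{p_{\theta,F}}{p_0}-1 .$$
The estimator $\hat\theta_n$ is a solution of
\begin{equation}\label{esteq}
\Pn\,\phi_{\hat\theta_n,F_n}=0 .
\end{equation}

\bigskip
{\bf Assumptions:}
Cdfs carry the sup-norm, and $\mathcal C_\rho=\{F:\|F-F_0\|<\rho\}$.

\begin{enumerate}
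\item[(R1)]
For every $x$, $\log p_{\theta,F}(x)$ is continuously differentiable in $\theta$ and Hadamard differentiable in $F$.
At $(\theta_0,F_0)$ the two derivatives add: if $t_n\to0$, $(\theta_n-\theta_0)/t_n\to a$ and $(G_n-F_0)/t_n\to h$ for cdfs $G_n$, then
\begin{equation}\label{diff}
r_{\theta_n,G_n}/t_n\longrightarrow\phi_{\theta_0,F_0}^Ta+\psi_0h\qquad\text{pointwise.}
\end{equation}

\item[(R2)]
$\phi_{\theta_0,F_0}=\tilde\ell_0$, and $\|\hat\eta_{\hat\theta_n,F_n}-\eta_0\|=o_P(1)$.

\item[(R3)]
$\tilde I_0$ is invertible.

\item[(R4)]
The score can be written as $\phi_{\theta,F}=\tilde\phi_{\theta,F,\hat\eta_{\theta,F}}$.
For some $\rho>0$ and open neighborhoods $\Theta$ of $\theta_0$ and $H$ of $\eta_0$, the functions $\tilde\phi_{\theta,F,\eta}$ indexed by $\Theta\times\mathcal C_\rho\times H$ form a $P_0$-Donsker class.
On these sets, for some $M,M'\in L_2(P_0)$,
\begin{align}
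\|\tilde\phi_{\theta',F',\eta'}-\tilde\phi_{\theta,F,\eta}\|
&\le M'\,(\|\theta'-\theta\|+\|F'-F\|+\|\eta'-\eta\|),\label{lipphi}\\
|p_{\theta',F'}/p_{\theta,F}-1|
&\le M\,(\|\theta'-\theta\|+\|F'-F\|)\label{lipp}
\end{align}
at every $x$.
\end{enumerate}

{\bf Note.}
We have dropped the envelope condition and the $n^{-1/3}$ rates of \cite{HL18}, and spelled out two clauses.

First, (\ref{diff}) is the sum, in sequential form, of the expansions (21) and (22) by which \cite{HL18} expresses its condition (R1).
By the mean value theorem, it holds automatically if ``continuously differentiable'' means that $\phi_{\theta,F}(x)$ is continuous in $(\theta,F)$.

Second, \cite{HL18} words the Donsker clause as a property of $\mathcal C_\rho$ and $H$.
Its only use there is to assert, at the start of the proof, that the class in (R4) is Donsker.
That inference does not always hold (Appendix 2), so we state the clause for the class itself.
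The note after Theorem \ref{thm2} gives the necessary and sufficient condition that can replace it.

\subsection{The fitted moment and asymptotic normality of the estimator}

We use three textbook facts.
\begin{enumerate}
\item[(T1)]
$\sqrt n(F_n-F_0)$ converges weakly, in the sup-norm, to a tight limit $\mathbb B$ (Donsker's theorem; \cite[Example 2.1.3]{VW96}).

\item[(T2)]
Let $Z_n$ converge weakly to $Z$ in a metric space, with $Z$ taking values in a set $D_0$.
If $g_n(z_n)\to0$ whenever $z_n\to z\in D_0$, then $g_n(Z_n)=o_P(1)$ (continuous mapping; \cite[Theorem 18.11]{V98}).

\item[(T3)]
If random functions $\hat f_n$ lie in a $P_0$-Donsker class and $\|\hat f_n-f\|_2=o_P(1)$ for some $f\in L_2(P_0)$, then $(\Pn-P_0)(\hat f_n-f)=o_P(n^{-1/2})$ (\cite[Lemma 19.24]{V98}).
\end{enumerate}
We also record a special case of (\ref{lipp}):
\begin{equation}\label{rbound}
|r_{\theta,F}|\le M\,(\|\theta-\theta_0\|+\|F-F_0\|).
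\end{equation}
Write $\hat P_n=P_{\hat\theta_n,F_n}$ for the fitted distribution, and $\delta_n=\|\hat\theta_n-\theta_0\|+n^{-1/2}$.

\begin{thm}\label{thm1}
Assume (R1) and (\ref{lipp}).
\begin{enumerate}
\item[(a)] $P_{\theta,F}\,\phi_{\theta,F}=0$ for all $(\theta,F)\in\Theta\times\mathcal C_\rho$.
\item[(b)] If $\phi_{\theta_0,F_0}=\tilde\ell_0$ and $\hat\theta_n$ is consistent, then
$\hat P_n\tilde\ell_0=\tilde I_0(\hat\theta_n-\theta_0)+o_P(\delta_n)$.
\end{enumerate}
\end{thm}

{\bf Proof.}
(a) Differentiate $\int p_{\theta,F}=1$ in $\theta$.
By (\ref{lipp}) the difference quotients are dominated by $Mp_{\theta,F}=M(1+r_{\theta,F})p_0$, which is integrable by (\ref{rbound}).

(b) Since $P_0\tilde\ell_0=0$, the remainder to be estimated is $\Delta(\hat\theta_n,F_n)$, where
$$\Delta(\theta,F)=P_0[\tilde\ell_0\,r_{\theta,F}]-\tilde I_0(\theta-\theta_0).$$
For sequences as in (R1), dominated convergence with (\ref{diff}) and (\ref{rbound}) gives
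\begin{equation}\label{Delta}
\Delta(\theta_n,G_n)/t_n\longrightarrow P_0[\tilde\ell_0\,\psi_0h]=0 .
\end{equation}
The limit vanishes because $\psi_0h$ is in the nuisance tangent space.
Indeed, for a cdf $G$, the function $\psi_0(G-F_0)$ is the score of the submodel $s\mapsto p_{\theta_0,F_0+s(G-F_0)}$ and is bounded by $M\|G-F_0\|$.
So $\psi_0h$ is the dominated limit of the nuisance scores $\psi_0(G_n-F_0)/t_n$.

We pass to random arguments as in the usual proof of the delta method.
Put
$$g_n(\theta,h)=\frac{\Delta(\theta,F_0+n^{-1/2}h)}{\|\theta-\theta_0\|+n^{-1/2}},$$
with $g_n=0$ when the argument of $\Delta$ is outside $\Theta\times\mathcal C_\rho$.
Let $(\theta_n,h_n)\to(\theta_0,h)$ and $t_n=\|\theta_n-\theta_0\|+n^{-1/2}$.
The ratios $(\theta_n-\theta_0)/t_n$ and $n^{-1/2}/t_n$ are bounded, and (\ref{Delta}) applies along any subsequence on which both converge.
Hence $g_n(\theta_n,h_n)\to0$.
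By consistency and (T1), $Z_n=(\hat\theta_n,\sqrt n(F_n-F_0))$ converges weakly to $(\theta_0,\mathbb B)$.
So (T2) gives $g_n(Z_n)=o_P(1)$, which is (b).
\hfill$\Box$

\bigskip
{\bf Main result: asymptotic linearity of the estimator.}

\begin{thm}[{\cite[Theorem 2.2]{HL18}}]\label{thm2}
Under (R1)--(R4), every consistent solution $\hat\theta_n$ of (\ref{esteq}) satisfies
\begin{equation}\label{main}
\sqrt n(\hat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\tilde I_0^{-1}\tilde\ell_0(X_i)+o_P(1).
\end{equation}
In particular, $\sqrt n(\hat\theta_n-\theta_0)\stackrel{d}{\longrightarrow}N(0,\tilde I_0^{-1})$.
\end{thm}

{\bf Proof.}
We work on the event that $(\hat\theta_n,F_n,\hat\eta_{\hat\theta_n,F_n})\in\Theta\times\mathcal C_\rho\times H$, whose probability tends to one.
Write the fitted score as $\phi_{\hat\theta_n,F_n}=\tilde\ell_0+e_n$, and let $\hat r_n=r_{\hat\theta_n,F_n}$.
By (R2), (T1), (\ref{lipphi}) and (\ref{rbound}),
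$$\|e_n\|_2=o_P(1),\qquad\|\hat r_n\|_2=O_P(\delta_n).$$
The fitted score has mean zero under $\Pn$ by (\ref{esteq}), and under $\hat P_n$ by Theorem \ref{thm1}(a).
Since $\hat P_ne_n=P_0e_n+P_0[e_n\hat r_n]$, equating the two means gives the moment identity
\begin{equation}\label{identity}
\hat P_n\tilde\ell_0=\Pn\tilde\ell_0+(\Pn-P_0)e_n-P_0[e_n\hat r_n].
\end{equation}
The last two terms are $o_P(\delta_n)$, by (T3) and the Cauchy--Schwarz inequality respectively.
With Theorem \ref{thm1}(b) on the left side,
$$\tilde I_0(\hat\theta_n-\theta_0)=\Pn\tilde\ell_0+o_P(\delta_n).$$
As $\tilde I_0$ is invertible and $\Pn\tilde\ell_0=O_P(n^{-1/2})$, this gives $\delta_n\le O_P(n^{-1/2})+o_P(\delta_n)$.
Hence $\delta_n=O_P(n^{-1/2})$, and the last display becomes (\ref{main}).
The central limit theorem gives the normal limit.
\hfill$\Box$

\bigskip
{\bf Note.}
The Donsker clause was used only to obtain
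\begin{equation}\label{equi}
(\Pn-P_0)e_n=o_P(n^{-1/2}).
\end{equation}
Conversely, (\ref{main}) implies $\delta_n=O_P(n^{-1/2})$, and then (\ref{identity}) and Theorem \ref{thm1}(b) imply (\ref{equi}).
So, under the other assumptions, (\ref{equi}) is necessary and sufficient for (\ref{main}).
Any version of the Donsker clause that makes the theorem true must imply (\ref{equi}), and the proof needs nothing more from it.

\section{Discussion}

The proof compares the profile score at two points only, the fitted one and the true one, and it needs only that these two scores are close in $L_2(P_0)$.
Their difference $e_n$ enters the bias through the product $e_n\hat r_n$, whose second factor is already of order $\delta_n$.
This is why consistency of the nuisance estimator suffices.
The intermediate value $\hat\eta_{\hat\theta_n,F_0}$, which the two-stage expansion has to control, never occurs.

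The mixture form of the density was not used, so Theorem \ref{thm2} holds in any semiparametric model that satisfies (R1)--(R4).
Checking these conditions in a particular model, such as the joint model of \cite[Section 3]{HL18}, is a separate task that we do not revisit.

The appendices are not needed for the proof.
The first recovers the generalized derivative of \cite{HL18}, and the second explains our wording of (R1) and (R4).

\section*{Appendix 1: Recovering the statistical generalized derivative}

Assume (R1) and (R4), and write $\phi_0=\phi_{\theta_0,F_0}$.
Let $(\theta_t-\theta_0)/t\to a$ and $(F_t-F_0)/t\to h$ as $t\to0$.
As is tacit in \cite{HL18}, let $\hat\eta_{\theta_t,F_t}$ and $\hat\eta_{\theta_t,F_0}$ lie in $H$.
The function $u_t=\phi_{\theta_t,F_0}$ tends to $\phi_0$ pointwise by (R1), and $\|u_t\|\le M$ by (\ref{lipp}).
Theorem \ref{thm1}(a) gives $P_0\phi_0=0$ and
$$P_0\phi_{\theta_t,F_t}=-P_0[u_t\,r_{\theta_t,F_t}]-P_0[(\phi_{\theta_t,F_t}-u_t)\,r_{\theta_t,F_t}].$$
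Divide by $t$.
Apply dominated convergence to the first term, and (\ref{lipphi}) and (\ref{rbound}) to the second:
\begin{align*}
t^{-1}P_0\phi_{\theta_t,F_t}
={}&-P_0[\phi_0\phi_0^T]\,a-P_0[\phi_0\,\psi_0h]+o(1)\\
&+O\Big\{\frac{\|\theta_t-\theta_0\|+\|F_t-F_0\|}{|t|}
\big(\|F_t-F_0\|+\|\hat\eta_{\theta_t,F_t}-\hat\eta_{\theta_t,F_0}\|\big)\Big\}.
\end{align*}
The case $F_t\equiv F_0$ is the first assertion of \cite[Theorem 2.1]{HL18}.
Subtracting it from the general case gives the second.

\section*{Appendix 2: Two examples on the wording of the assumptions}

In both examples $R=1$, $\theta_0=0$, $\eta_0=0$, $\tilde\ell_0(x)=x$ and $\tilde I_0=1$.
Thus (\ref{main}) would read $\hat\theta_n=\bar X_n+o_P(n^{-1/2})$.
The envelope and rate conditions of \cite{HL18} hold in both.
We set $0/0=0$, and use the fact that a function on $\mathbb R^2$ is Lipschitz if it is homogeneous of degree one and smooth away from the origin.

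\bigskip
{\bf Example 1: separate differentiability is not enough in (R1).}
Let $x\in\{-1,1\}$, $\Theta=(-\frac14,\frac14)$ and $\eta=(\eta_1,\eta_2)\in H=(-2,2)^2$.
Put
$$q(\theta,v)=\frac{\theta v^2}{\theta^2+v^2},\qquad
\mu=\theta+q(\theta,\eta_1),\qquad
p(x;\theta,\eta)=\frac{1+x\mu}{2}.$$
At $\theta=0$ the density does not depend on $\eta$, and $\mu=\theta$ at $\eta=0$.
So the efficient score is $x$.
Let $v_F=\frac23\{1-2F(0)\}$ and $\hat\eta_{\theta,F}=(v_F,\partial_\theta q(\theta,v_F))$.
The profile score has the form required in (R4), with
$$\tilde\phi_{\theta,F,\eta}(x)=\frac{x(1+\eta_2)}{1+x\mu}.$$
Since $q$ is Lipschitz, $|\mu|<\frac12$ and the sample space is finite, (R4) holds.
Since $q$ is continuously differentiable in each variable when the other is fixed, the first sentence of (R1) holds in this separate sense.

Take $\hat\theta_n=v_{F_n}=\frac23\bar X_n$, which lies in $\Theta$ with probability tending to one.
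We have $q(v,v)=v/2$ and $\partial_\theta q(v,v)=0$.
Hence $\hat\eta_{\hat\theta_n,F_n}=(\hat\theta_n,0)=O_P(n^{-1/2})$, and the fitted value of $\mu$ is $\bar X_n$, so (\ref{esteq}) holds.
But (\ref{main}) fails.

\bigskip
{\bf Example 2: the Donsker property of $\mathcal C_\rho$ and $H$ is not enough in (R4).}
Let $P_0=N(0,1)$ and $\Theta=(-1,1)$.
Take the nuisance parameter set to be
$$H=\{b1_{[c,\infty)}:b,c\in[0,1]\},$$
with the sup-norm.
Both $H$ and $\mathcal C_\rho$ consist of monotone functions with values in $[0,1]$, so both are Donsker \cite[Example 19.11]{V98}.

Fix a bijection $c\mapsto F^{(c)}$ from $[0,1]$ onto the set of cdfs, and write $F\{x\}$ for the jump of $F$ at $x$.
For $\eta=b1_{[c,\infty)}$ put
$$w_\eta(x)=\min\big(b,\,F^{(c)}\{x\}^{1/2}\big).$$
Then $|w_\eta-w_{\eta'}|\le2\|\eta-\eta'\|$.
This is clear if $c=c'$, and otherwise it follows from $\|\eta-\eta'\|\ge\frac12\max(b,b')$.
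Let $k(\theta,j)=j\arctan(\theta/\sqrt j)$ for $0<j\le1$, let $k(\theta,0)=0$, and define
$$p(x;\theta,\eta)=(2\pi)^{-1/2}\exp\big\{-\tfrac12(x-\theta)^2+k\big(\theta,w_\eta(x)^2\big)\big\}.$$
As $w_\eta$ vanishes outside a countable set, this is a density of $N(\theta,1)$, and the efficient score is $x$.

For $F=F^{(c)}$ let $\hat\eta_{\theta,F}=b1_{[c,\infty)}$ with $b=\max_xF\{x\}^{1/2}$.
For this value of $\eta$ we have $w_\eta(x)^2=F\{x\}$, which is a bounded linear function of $F$.
Also $\hat\eta_{\theta,F_0}=0$, and $\|\hat\eta_{\theta,F_n}\|=n^{-1/2}$ almost surely.

The derivative $\partial_\theta k=j^{3/2}/(j+\theta^2)$ is jointly continuous and bounded by $1$.
The derivative $\partial_jk$ exists, one-sidedly at the endpoints, and is bounded by $2$.
So (R1) holds, including (\ref{diff}).
Moreover $\log p_{\theta,F}(x)$ is Lipschitz in $(\theta,F)$ with constant $L(x)=|x|+4$, which gives (\ref{lipp}) with $M=Le^{3L}$.
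Finally, (\ref{lipphi}) holds with a constant $M'$ for
$$\tilde\phi_{\theta,F,\eta}(x)=x-\theta+\frac{w_\eta(x)^3}{w_\eta(x)^2+\theta^2}.$$

Almost surely $F_n\{X_i\}=1/n$ for all $i$.
With $u=\sqrt n\,\hat\theta_n$, equation (\ref{esteq}) therefore becomes
$$u-\sqrt n\,\bar X_n=\frac1{1+u^2}.$$
It has a unique root, because $u-(1+u^2)^{-1}$ is an increasing bijection of $\mathbb R$.
The root lies within $1$ of $\sqrt n\,\bar X_n$, so $u=O_P(1)$ and $\hat\theta_n$ is consistent.
The right side is then not $o_P(1)$, and (\ref{main}) fails.

\end{document}
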